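\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\J}{\operatorname{J}}
\newcommand{\abs}[1]{\lvert#1\rvert}
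\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{Convergence and Divergence of Generalized Proximal Point Algorithms with Relaxation Parameters outside $[0,2]$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask which prescribed real relaxation parameters $\gamma_k$ make the proximal point algorithm converge weakly to a zero of every maximally monotone operator that has one, on an infinite-dimensional Hilbert space. The two ends of the classical interval $[0,2]$ turn out to behave very differently. Let the stepsize be constant. We extend the Krasnosel'ski\u{\i}--Mann theorem, under an explicit budget condition, to nonnegative parameters that exceed $2$ infinitely often and may be unbounded. In a periodic schedule, a run of $\ell$ steps with parameter $\gamma>2$ must be offset by a number of unrelaxed steps of exact order $(\gamma-1)^{2\ell}$, although order $\ell$ suffices for linear operators. By contrast, no periodic schedule containing a negative parameter works. If $\gamma_k=-\eta\in[-1/2,0[$ on a set $E$ of positive integers with gaps at least $3$, and $\gamma_k=1$ elsewhere, then convergence holds for all operators if and only if $\sum_{k\in E}1/k<\infty$. We also obtain necessary and sufficient conditions for all periodic schedules with at most one parameter above $2$ per period. Allowing variable stepsizes, we do the same for all schedules of period two whose steps neither vanish nor merge.
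\end{abstract}

\section{Introduction}\label{sec:intro}

Our standing assumptions are that
\[
\boxed{\text{$\HH$ is an infinite-dimensional real Hilbert space and $A:\HH\to2^{\HH}$ is maximally monotone.}}
\]
The dimension plays a role only in the divergence results. We write $\NN=\{0,1,2,\ldots\}$ and $\J_{cA}=(\Id+cA)^{-1}$.

The proximal point algorithm of Rockafellar \cite{Rock} looks for a point of $\zer A=A^{-1}(0)$ by iterating resolvents. Ouyang \cite{Ouyang} collected many of its variants in the single recursion
\begin{equation}\label{eq:ouyang}
x_{k+1}=\alpha_ku+\beta_kx_k+\gamma_k\J_{c_kA}x_k+\delta_ke_k .
\end{equation}
There the coefficients range over all of $\RR$, because Corman and Yuan \cite{CY} had found examples in which relaxation beyond $2$ is advantageous. Nevertheless, every convergence theorem in \cite{Ouyang} requires
\begin{equation}\label{eq:nonexp}
\abs{\beta_k+\gamma_k/2}+\abs{\gamma_k/2}\le1,
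\end{equation}
which makes each single step nonexpansive. What happens without \eqref{eq:nonexp} is left open, already for the basic case
\begin{equation}\label{eq:scheme}
\boxed{(\forall k\in\NN)\quad x_{k+1}=(1-\gamma_k)x_k+\gamma_k\J_{c_kA}x_k,\qquad \gamma_k\in\RR,\quad c_k>0,}
\end{equation}
in which \eqref{eq:nonexp} reads $0\le\gamma_k\le2$.

We call $(\gamma_k,c_k)_{k\in\NN}$ a \emph{schedule}, and a sequence satisfying \eqref{eq:scheme} an \emph{orbit} of $A$. A schedule is \emph{admissible} if, for every $A$ with $\zer A\neq\varnothing$, every orbit converges weakly to a point of $\zer A$. The closest earlier results are the following.
\begin{enumerate}
\item Schedules with $\gamma_k\equiv1$ and $\sum c_k^2=\infty$ are admissible, by Br\'ezis and Lions \cite{BL}. So are schedules with $\inf c_k>0$ and $\gamma_k$ in a compact subset of $]0,2[$, by Eckstein and Bertsekas \cite{EB}.
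\item For constant $c_k$ and $\gamma_k\in[0,2]$, the Krasnosel'ski\u{\i}--Mann theorem \cite{Groetsch,Reich} gives admissibility when $\sum\gamma_k(2-\gamma_k)=\infty$. Slowly varying stepsizes are treated in \cite{MX,Ouyang}. The recent sharp conditions of Santamaria \cite{Sant} for extended Douglas--Rachford splitting concern constant relaxation, or sequences that respect the pointwise bounds.
\item Steps longer than $2$ are known to be useful in convex minimization, both for gradient descent \cite{AP,Grimmer} and for \eqref{eq:scheme} with $A$ a subdifferential \cite{WMYZ}. Those proofs use function values. Negative steps are used for min-max problems in \cite{SA}.
\item Combettes and Madariaga \cite{CM} allow positive \emph{random} parameters beyond $2$ under a condition on the expectation of $\gamma_k(2-\gamma_k)$. Their conclusions hold almost surely for each fixed problem, and so do not give one schedule for all operators.
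\end{enumerate}

If $c_k$ is constant and $A$ is linear, the condition $\sum\gamma_k(2-\gamma_k)=+\infty$ gives convergence for arbitrary real $\gamma_k$ (Proposition~\ref{prop:linear}). One might therefore expect the Krasnosel'ski\u{\i}--Mann theorem to hold on the whole real line.

\emph{Our aim is to find out how far an admissible schedule can leave $[0,2]$, and where this linear prediction fails.}

We prove the following.
\begin{enumerate}
\item[\textbf{R1:}] \emph{The bound $2$ can be crossed.} For constant $c_k$ and $\gamma_k\geq0$, Theorem~\ref{thm:budget} extends the Krasnosel'ski\u{\i}--Mann theorem under a budget condition that permits unbounded $\gamma_k$. For periodic runs of equal long steps separated by unrelaxed steps, this condition is sharp up to a factor independent of the length of the run, and the linear prediction is exponentially wrong (Theorem~\ref{thm:runs}).
\item[\textbf{R2:}] \emph{The bound $0$ can be crossed only rarely.} Consider a schedule with finitely many values, whose steps neither vanish nor merge, and for which $\gamma_kc_k$ has a positive sum over every window of some fixed length. If $\sum_{\gamma_k<0}1/(k+1)=\infty$, then some operator with a zero has an orbit tending to infinity. For isolated parameters $-\eta\in[-1/2,0[$ among unrelaxed steps of constant size, this series decides admissibility exactly (Theorem~\ref{thm:negative}).
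\item[\textbf{R3:}] \emph{Exact criteria for periodic schedules.} Theorem~\ref{thm:cycles} and Corollary~\ref{cor:constant} characterize admissibility when $c_k$ is constant and at most one $\gamma_k$ per period exceeds $2$, and for every schedule of period two whose steps neither vanish nor merge.
\end{enumerate}
We do not classify all schedules; Remark~\ref{rem:final} says what remains.

Section~\ref{sec:prelim} contains the tools. Section~\ref{sec:gppa} proves boundedness and asymptotic regularity for some schedules and constructs unbounded orbits for others. The main theorems are drawn from these results in Section~\ref{sec:conv}.

As for notation, $t^{\pm}=\max\{\pm t,0\}$. Given a schedule, we set
\[
h_k:=\gamma_kc_k,\qquad d_k:=c_k-h_k,\qquad a_k:=c_k^2-d_k^2=\gamma_k(2-\gamma_k)c_k^2 .
\]
Given an orbit, we set $y_k:=\J_{c_kA}x_k$, $v_k:=(x_k-y_k)/c_k$ and $r_k:=\norm{v_k}^2$. Then
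\begin{equation}\label{eq:graph}
(y_k,v_k)\in\gra A,\qquad x_k=y_k+c_kv_k,\qquad x_{k+1}=y_k+d_kv_k=x_k-h_kv_k .
\end{equation}
A constant stepsize $c$ can be normalized to $1$ by passing from $A$ to $cA$. Other notation follows \cite{BC}.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Sequences and maximally monotone operators}

\begin{fact}{\rm\cite[Lemma~5.31]{BC}}\label{fact:seq}
Let $(s_k)$, $(t_k)$, $(\lambda_k)$, $(\varepsilon_k)$ be nonnegative sequences, the last two summable, with $s_{k+1}\le(1+\lambda_k)s_k-t_k+\varepsilon_k$. Then $(s_k)$ converges and $\sum t_k<\infty$.
\end{fact}

\begin{fact}\label{fact:op}
\begin{enumerate}
\item\label{op:firm} {\rm\cite[Corollary~23.11]{BC}} $\J_{A}$ and $\Id-\J_{A}$ are firmly nonexpansive maps on $\HH$.
\item\label{op:closed} {\rm\cite[Proposition~20.38]{BC}} $\gra A$ is sequentially closed in $\HH^{\rm weak}\times\HH^{\rm strong}$.
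\item\label{op:ext} {\rm\cite[Theorem~20.21]{BC}} Every monotone operator has a maximally monotone extension.
\item\label{op:opial} {\rm\cite[Lemma~2.47]{BC}} Let $\varnothing\ne Z\subseteq\HH$. If $\lim\norm{x_k-p}$ exists for all $p\in Z$ and all weak sequential cluster points of $(x_k)$ lie in $Z$, then $(x_k)$ converges weakly to a point of $Z$.
\item\label{op:trunc} {\rm\cite[Proposition~2.15]{Ouyang}, after \cite{Rock}.} If $(x_k)$ and $(\J_{c_kA}x_k)$ are bounded, there is a maximally monotone $\tilde A$ with $\zer\tilde A\ne\varnothing$ and $\J_{c_k\tilde A}x_k=\J_{c_kA}x_k$ for all $k$.
\end{enumerate}
\end{fact}

\subsection*{Orbits}

\begin{lemma}\label{lem:step}
Every orbit has the following properties.
\begin{enumerate}
\item\label{step:energy} If $p\in\zer A$, then $\phi_k:=\innp{v_k,y_k-p}\ge0$ and $\norm{x_{k+1}-p}^2=\norm{x_k-p}^2-a_kr_k-2h_k\phi_k$.
\item\label{step:diss} $(c_{k+1}+d_k)\norm{v_{k+1}-v_k}^2\le(c_{k+1}-d_k)(r_k-r_{k+1})$.
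\item\label{step:growth} $r_{k+1}\le\max\{1,d_k^2/c_{k+1}^2\}\,r_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{step:energy}: Use monotonicity and expand both squares by \eqref{eq:graph}.

\ref{step:diss}\&\ref{step:growth}: Since $y_{k+1}-y_k=d_kv_k-c_{k+1}v_{k+1}$, monotonicity gives $\innp{v_{k+1}-v_k,c_{k+1}v_{k+1}-d_kv_k}\le0$. This rearranges to \ref{step:diss}. It also places $v_{k+1}$ in the ball with diameter $[v_k,qv_k]$, where $q=d_k/c_{k+1}$. Hence $\norm{v_{k+1}}\le\frac12(\abs{1+q}+\abs{1-q})\norm{v_k}$, which is \ref{step:growth}.
\end{proof}

\begin{definition}
A schedule is \emph{regular} if, for every $A$ with $\zer A\neq\varnothing$ and every orbit, $v_k\to0$ and $\lim\norm{x_k-p}$ exists in $\RR$ for each $p\in\zer A$. It is \emph{reduced} if $h_k\ne0$ and $d_k\neq c_{k+1}$ for all $k$.
\end{definition}

A step with $h_k=0$ does nothing. If $d_k=c_{k+1}$, then $(y_{k+1},v_{k+1})=(y_k,v_k)$ by \eqref{eq:graph}, and steps $k$ and $k+1$ merge into one step of the form \eqref{eq:scheme}. For constant $c_k$, being reduced just means that no $\gamma_k$ is zero.

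\begin{lemma}\label{lem:regular}
A regular schedule with finitely many distinct stepsizes is admissible. For such a schedule, an orbit of $A$ is bounded if and only if $\zer A\ne\varnothing$.
\end{lemma}

\begin{proof}
If $v_k\to0$, then $x_k-y_k\to0$, and all weak sequential cluster points of $(x_k)$ lie in $\zer A$ by Fact~\ref{fact:op}\ref{op:closed}. So Fact~\ref{fact:op}\ref{op:opial} gives admissibility, and with it boundedness when $\zer A\neq\varnothing$. Conversely, if $(x_k)$ is bounded, then so is $(y_k)$. Regularity, applied to the operator $\tilde A$ of Fact~\ref{fact:op}\ref{op:trunc}, gives $v_k\to0$. Any weak sequential cluster point is then a zero of $A$.
\end{proof}

We build counterexamples by prescribing the orbit, as is done in performance estimation \cite{RTBG}. Suppose that no $h_k$ vanishes. For an arbitrary sequence $\xi=(\xi_k)$ in a Hilbert space, put
\[
v_k(\xi):=(\xi_k-\xi_{k+1})/h_k,\qquad y_k(\xi):=\xi_k-c_kv_k(\xi),\qquad v_*(\xi):=y_*(\xi):=0,
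\]
where $*$ is an additional index, and
\[
M_{ij}(\xi):=\innp{v_i(\xi)-v_j(\xi),\,y_i(\xi)-y_j(\xi)} .
\]
For orthogonal sums and $L\in\RR$ we have $M_{ij}(\xi\oplus L\zeta)=M_{ij}(\xi)+L^2M_{ij}(\zeta)$.

\begin{lemma}\label{lem:interp}
Let $\xi$ be a sequence in a separable Hilbert space, which we identify with a subspace of $\HH$. If $M_{ij}(\xi)\ge0$ for all $i,j\in\NN\cup\{*\}$, then $\xi$ is an orbit of some $A$ with $0\in\zer A$.
\end{lemma}

\begin{proof}
The pairs $(y_i(\xi),v_i(\xi))$ form a monotone set. Extend it by Fact~\ref{fact:op}\ref{op:ext}. Then $\J_{c_kA}\xi_k=y_k(\xi)$, and \eqref{eq:graph} holds.
\end{proof}

\subsection*{Linear operators}

\begin{proposition}\label{prop:linear}
\begin{enumerate}
\item\label{lin:nec} An admissible schedule of period $m$ satisfies $\sum_{k<m}h_k>0$, $\sum_{k<m}a_k\ge0$ and $\prod_{k<m}\abs{1-\gamma_k}<1$. If a schedule of period $m$ has $\sum_{k<m}a_k<0$, then some linear $A$ has an unbounded orbit.
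\item\label{lin:suff} If $c_k\equiv1$, $\sum_{k<n}a_k\to+\infty$, and $\gra A$ is a linear subspace, then every orbit converges strongly to a zero of $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{lin:nec}: The normal cone of $\{0\}$ gives $x_{k+1}=(1-\gamma_k)x_k$, whence the condition on the product. Next, identify a plane in $\HH$ with $\mathbb C$. Let $A$ act on it as multiplication by $z\neq0$, where $\operatorname{Re}z\ge0$, and as $\Id$ on its orthogonal complement. On the plane, one period multiplies by
\[
\Phi(z)=\prod_{k<m}\frac{1+d_kz}{1+c_kz}=1-z\sum_{k<m}h_k+O(z^2).
\]
Admissibility forces $\abs{\Phi(z)}<1$. Since $\log\abs{\Phi(\mathrm it)}^2=-t^2\sum_{k<m}a_k+O(t^4)$, both assertions about $\sum a_k$ follow. If $\sum_{k<m}h_k\le0$, then either $\Phi\equiv1$, or $\Phi(z)=1+bz^l+O(z^{l+1})$ with $b>0$, or the same holds with $b<0$ and $l\ge2$. In each case $\abs{\Phi(z)}\geq1$ for some small $z\neq0$ of argument $0$ or $\pi/l\le\pi/2$.

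\ref{lin:suff}: The map $U=2\J_A-\Id$ is a linear contraction, and $x_n=p_n(U)x_0$ with $p_n(z)=\prod_{k<n}(1-\gamma_k(1-z)/2)$. For $\abs z=1$ and $s=\abs{1-z}^2/4$,
\[
\abs{p_n(z)}^2=\prod_{k<n}(1-a_ks)\le\exp\Big(-s\sum_{k<n}a_k\Big).
\]
Von Neumann's inequality, $\norm{q(U)}\le\max_{\abs z=1}\abs{q(z)}$ for polynomials $q$, shows that $(p_n(U))$ is bounded and that $p_n(U)(\Id-U)\to0$. Finally, $p_n(1)=1$, $\ker(\Id-U)=\zer A$, and $\HH=\ker(\Id-U)\oplus\overline{\operatorname{ran}}(\Id-U)$.
\end{proof}

\section{Generalized proximal point algorithms with real parameters}\label{sec:gppa}

\subsection*{Boundedness and asymptotic regularity}

A step with $\gamma_k>2$ may increase the distance to $\zer A$. The steps before it do not increase the residual if their parameters lie in $[0,2]$, and so they can pay for it in advance. To keep the account, fix $\theta\in\left]0,1\right[$ and $B_0\ge1$, and define the \emph{budget}
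\begin{equation}\label{eq:budget}
B_{k+1}:=\begin{cases}B_k+\theta\gamma_k(2-\gamma_k),&\text{if }0\le\gamma_k\le2;\\ B_k/(\gamma_k-1)^2,&\text{if }\gamma_k>2.\end{cases}
\end{equation}

\begin{proposition}\label{prop:budget}
Suppose that $c_k\equiv1$, that $\gamma_k\ge0$ and $B_k\ge1$ for all $k$, and that $\sum a_k^+=\infty$. Then the schedule is regular.
\end{proposition}

\begin{proof}
Let $p\in\zer A$. Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:two}
r_{k+1}\le(1+a_k^-)r_k\quad\text{and}\quad\norm{x_{k+1}-p}^2\le\norm{x_k-p}^2-a_k^+r_k+a_k^-r_k .
\end{equation}
The numbers $b_k:=B_k-1\ge0$ satisfy $(1+a_k^-)b_{k+1}=b_k+\theta a_k^+-a_k^-$. Hence $b_{k+1}r_{k+1}\le b_kr_k+(\theta a_k^+-a_k^-)r_k$. Write $S_n^\pm=\sum_{k<n}a_k^\pm r_k$. Summation yields
\[
S_n^-\le b_0r_0+\theta S_n^+\quad\text{and}\quad S_n^+\le\norm{x_0-p}^2+S_n^- .
\]
As $\theta<1$, both sums are bounded. By \eqref{eq:two} and Fact~\ref{fact:seq}, $(r_k)$ and $(\norm{x_k-p})$ converge. The limit of $(r_k)$ is zero because $\sum a_k^+r_k<\infty=\sum a_k^+$.
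\end{proof}

The next result reaches the boundary case $\sum_{k<m}a_k=0$, in which the partial sums of the Krasnosel'ski\u{\i}--Mann series stay bounded.

\begin{proposition}\label{prop:cycles}
Consider a schedule of period $m$ such that
\begin{equation}\label{eq:criterion}
\min_{k<m}\gamma_k>0,\qquad\sum_{k<m}\gamma_k(2-\gamma_k)c_k^2\ge0,\qquad\prod_{k<m}\abs{1-\gamma_k}<1 .
\end{equation}
Suppose that $m\le2$, or that $c_k$ is constant and at most one of $\gamma_0,\dots,\gamma_{m-1}$ exceeds $2$. Then the schedule is regular.
\end{proposition}

\begin{proof}
In both cases at most one parameter per period exceeds $2$. After discarding finitely many steps, we may assume that $\gamma_k\le2$ for $k\le m-2$. Set $D_n:=\sum_{k=nm}^{nm+m-1}a_kr_k$. We claim that for some $l<m$ and $\varepsilon>0$, one of the following holds:
\begin{align}
(\forall n)\quad D_n&\ge\varepsilon r_{nm+l};\label{eq:alt1}\\
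(\forall n)\quad D_n&\ge\varepsilon\norm{v_{nm+l+1}-v_{nm+l}}^2,\quad\text{and}\quad\abs{d_l}<c_{l+1}.\label{eq:alt2}
\end{align}
We write the argument for $n=0$.

\emph{Case 1}: $\gamma_{m-1}\le2$. All $a_k$ are nonnegative, and one is positive by the last condition in \eqref{eq:criterion}. This gives \eqref{eq:alt1}.

\emph{Case 2}: $\gamma_{m-1}>2$, and either $c_k$ is constant, or $m=2$ and $\abs{d_0}<c_1$. Then $r_0\ge\dots\ge r_{m-1}$ by Lemma~\ref{lem:step}\ref{step:growth}. Some $l\le m-2$ has $a_l>0$, and this $l$ satisfies $\abs{d_l}<c_{l+1}$. The sums $S_k=a_0+\dots+a_k$, $k<m$, are nonnegative, so
\[
D_0=\sum_{k\le m-2}S_k(r_k-r_{k+1})+S_{m-1}r_{m-1}\ge a_l(r_l-r_{l+1}).
\]
Now Lemma~\ref{lem:step}\ref{step:diss} gives \eqref{eq:alt2}.

\emph{Case 3}: $m=2$, $\gamma_1>2$ and $\abs{d_0}\ge c_1$. Then $a_1<0$, and Lemma~\ref{lem:step}\ref{step:growth} gives
\[
D_0\ge(a_0+a_1d_0^2/c_1^2)r_0=c_0^2\big(1-(1-\gamma_0)^2(1-\gamma_1)^2\big)r_0 .
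\]
This is \eqref{eq:alt1}, and the claim is proved.

Let $p\in\zer A$. Since $D_n\ge0$ and $\min h_k>0$, Lemma~\ref{lem:step}\ref{step:energy} shows that $(\norm{x_{nm}-p})_n$ is nonincreasing, that $D_n\to0$, and that $\phi_k\to0$. Each step is Lipschitz, so $(x_k)$, $(y_k)$ and $(v_k)$ are bounded. If \eqref{eq:alt2} holds, then along $k=nm+l$,
\[
\phi_{k+1}-\phi_k=\innp{v_{k+1}-v_k,y_{k+1}-p}+\innp{v_k,d_kv_k-c_{k+1}v_{k+1}}=(d_l-c_{l+1})r_k+o(1).
\]
Thus $r_{nm+l}\to0$ under either alternative, and $r_k\to0$ by Lemma~\ref{lem:step}\ref{step:growth}. It follows that $x_{k+1}-x_k\to0$, so the whole sequence $(\norm{x_k-p})$ converges.
\end{proof}

For negative parameters we consider the schedules
\begin{equation}\label{eq:sparse}
c_k\equiv1,\qquad\gamma_k=\begin{cases}-\eta,&k\in E;\\1,&k\notin E,\end{cases}
\end{equation}
where $0<\eta\le\frac12$ and $E$ is a set of positive integers, any two of which differ by at least $3$.

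\begin{proposition}\label{prop:sparse}
If $\sum_{k\in E}1/k<\infty$, then the schedule \eqref{eq:sparse} is regular.
\end{proposition}

\begin{proof}
Let $k\in E$, and set $e=v_{k+1}-v_k$, $w=v_{k-1}-v_{k+1}$, $w'=v_k-v_{k+2}$ and $u_k=v_{k-1}-v_k=w+e$. Then
\[
x_{k-1}-x_{k+1}=(1-\eta)v_{k-1}+\eta(w+e),\quad x_{k+1}-x_k=\eta v_k,\quad x_k-x_{k+2}=(1-\eta)v_k+e.
\]
Apply the inequality $\innp{v_i-v_j,x_i-x_j}\ge\norm{v_i-v_j}^2$ of Fact~\ref{fact:op}\ref{op:firm} to these three pairs. This gives
\begin{align*}
r_{k-1}-r_{k+1}&=2\innp{w,v_{k-1}}-\norm w^2\ge\norm w^2-\tfrac{2\eta}{1-\eta}\norm w\norm e\ge\tfrac12\norm w^2-2\norm e^2,\\
r_{k+1}-r_k&=2\innp{e,v_k}+\norm e^2\ge5\norm e^2,\\
r_k-r_{k+2}&=2\innp{w',v_k}-\norm{w'}^2\ge\frac{(1+\eta)\norm{w'}^2-2\norm{w'}\norm e}{1-\eta}\ge-\tfrac43\norm e^2 .
\end{align*}
Adding, we obtain
\begin{equation}\label{eq:drop}
r_{k-1}-r_{k+2}\ge\tfrac14\norm{u_k}^2 .
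\end{equation}
Let $p\in\zer A$ and $R_j=\norm{x_j-p}$. Since $\gamma_{k-1}=1$, we have $y_{k-1}=x_k$, $r_k\le r_{k-1}$ and $R_k^2=R_{k-1}^2-r_{k-1}-2\phi_{k-1}$. Moreover, $R_{k+1}^2=R_k^2+2\eta\phi_{k-1}-2\eta\innp{u_k,x_k-p}+\eta^2r_k$. Therefore
\begin{equation}\label{eq:triple}
R_{k+2}^2\le R_{k+1}^2\le R_{k-1}^2-\tfrac34r_{k-1}+\norm{u_k}R_{k-1}.
\end{equation}
Set $V_j:=R_j^2+jr_j/4$. By \eqref{eq:drop} and \eqref{eq:triple},
\[
V_{k+2}\le V_{k-1}+\norm{u_k}R_{k-1}-\tfrac{k+2}{16}\norm{u_k}^2\le\big(1+\tfrac8{k+2}\big)V_{k-1}-\tfrac{k+2}{32}\norm{u_k}^2 .
\]
For $j\notin E$, Lemma~\ref{lem:step} gives $R_{j+1}\le R_j$ and $V_{j+1}\le V_j$.

Partition $\NN$ into the triples $\{k-1,k,k+1\}$, $k\in E$, and singletons. Apply Fact~\ref{fact:seq} along the first indices of these blocks. Along these indices $V_j$ is bounded, and $\sum_{k\in E}k\norm{u_k}^2<\infty$. The first assertion and Lemma~\ref{lem:step}\ref{step:growth} show that $r_j\to0$ along all of $\NN$. The second and the Cauchy--Schwarz inequality give $\sum_{k\in E}\norm{u_k}<\infty$. By \eqref{eq:triple} and Fact~\ref{fact:seq}, $R_j$ converges along the first indices of the blocks. Since $x_{j+1}-x_j\to0$, it converges along $\NN$.
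\end{proof}

\subsection*{Unboundedness caused by negative parameters}

In this subsection we assume that
\begin{equation}\label{eq:N}
\begin{gathered}
\text{the schedule is reduced and takes finitely many values, and}\\
(\exists m\ge1)(\forall k\in\NN)\quad h_k+\dots+h_{k+m-1}>0 .
\end{gathered}
\end{equation}
The letter $C$ denotes positive constants that may change from line to line, and $s\lesssim t$ means $s\le Ct$. For a number $T$ to be chosen later, set
\[
\tau_k:=T+c_k+\sum_{l<k}h_l .
\]
By \eqref{eq:N}, for $i<j$,
\begin{equation}\label{eq:tau}
C^{-1}(j-i)-C\le\tau_j-\tau_i\le C(j-i).
\end{equation}
Call a pair $i<j$ \emph{resonant} if $\tau_i=\tau_j$. Resonant pairs satisfy $j-i\le D$ for a fixed integer $D\geq1$. For bounded $j-i$, the difference $\tau_j-\tau_i$ takes finitely many values. Hence
\begin{equation}\label{eq:nonres}
\abs{\tau_j-\tau_i}\gtrsim j-i\quad\text{for all nonresonant pairs.}
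\end{equation}

The orbit that we construct travels almost along a sphere, with slowly decreasing speed. The deceleration makes the monotonicity inequalities strict. We spend this slack on a radial component of $v_k$, which pushes the orbit outward when $\gamma_k<0$. For a resonant pair, however, $y_i$ and $y_j$ nearly coincide, and deceleration yields no slack. The following lemma supplies it. A similar separation step occurs in the work of Hundsdorfer and Spijker \cite{HS} on Runge--Kutta methods.

\begin{lemma}\label{lem:sep}
Under \eqref{eq:N}, there is a bounded sequence $\xi$ in a separable Hilbert space with $M_{ij}(\xi)\ge1$ for every resonant pair.
\end{lemma}

\begin{proof}
Let $\sim$ be any equivalence relation on $\NN$ whose classes have diameter at most $D$. Take an orthonormal family indexed by the classes, and let $f_k$ be the vector attached to the class of $k$. For $\varepsilon\ge0$ define
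\[
\xi_0^\varepsilon=0,\qquad\xi^\varepsilon_{k+1}=\frac{(1+\varepsilon d_k)\xi^\varepsilon_k-h_kf_k}{1+\varepsilon c_k},
\]
and write $y^\varepsilon_k=y_k(\xi^\varepsilon)$. A direct computation gives $v_k(\xi^\varepsilon)=f_k+\varepsilon y_k^\varepsilon$. Thus
\begin{equation}\label{eq:sepM}
M_{ij}(\xi^\varepsilon)=\varepsilon\norm{y_i^\varepsilon-y_j^\varepsilon}^2\ge0\quad\text{whenever }i\sim j .
\end{equation}
For small $\varepsilon>0$, the product of any $m$ consecutive factors $(1+\varepsilon d_k)/(1+\varepsilon c_k)$ lies in $[0,1-\varepsilon/C]$, by \eqref{eq:N}. So $\xi^\varepsilon$ is bounded.

Note that $y_k^0=-c_kf_k-\sum_{l<k}h_lf_l$. Define a finer relation by declaring $i\sim'j$ if $i\sim j$ and $y_i^0=y_j^0$. Suppose that $i<j$ and $i\sim j$, but $i\not\sim'j$. Then $y_i^0-y_j^0$ has a nonzero coordinate along some $f_l$ with $i\le l\le j$, and this coordinate belongs to a fixed finite set. The $f_l$-coordinate of $\xi_k^\varepsilon$ vanishes for $k\le l-D$. Hence, for $k\le l+D$, the $f_l$-coordinate of $y_k^\varepsilon-y_k^0$ is $O(\varepsilon)$, uniformly in $k$ and $l$. We can therefore fix a small $\varepsilon>0$ such that
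\begin{equation}\label{eq:sepinf}
\inf\{M_{ij}(\xi^\varepsilon):i\sim j,\ i\not\sim'j\}>0 .
\end{equation}

We claim that if $k$ is least in its $\sim$-class, then $k+1$ is least in its $\sim'$-class. Suppose instead that $k+1\sim'l$ with $l\le k$. If $k+1\sim k$, then $l=k$, whereas $y^0_{k+1}-y_k^0=(d_k-c_{k+1})f_k\ne0$. If $k+1\not\sim k$, then $l<k$, and the $f_k$-coordinates of $y_l^0$ and $y_{k+1}^0$ are $0$ and $-h_k\neq0$. Both cases are impossible.

Start with the relation $\tau_i=\tau_j$ and refine it $D$ times. Every index is at most $D$ steps beyond the least element of its original class, so by the claim the final relation is equality. This produces $D$ bounded sequences. Each resonant pair is separated at some stage. Its value $M_{ij}$ is nonnegative at the earlier stages by \eqref{eq:sepM}, uniformly positive at that stage by \eqref{eq:sepinf}, and uniformly bounded at the later stages. Take the orthogonal sum of the $D$ sequences with sufficiently rapidly decreasing weights, and rescale it.
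\end{proof}

Curves that turn slowly on the unit sphere are familiar from the counterexamples to norm convergence in \cite{GL,Hundal}. Here we use one to destroy boundedness.

\begin{proposition}\label{prop:negative}
Assume \eqref{eq:N}, set $E:=\{k:\gamma_k<0\}$, and suppose that $\sum_{k\in E}1/(k+1)=\infty$. Then some $A$ with $0\in\zer A$ has an orbit with $\norm{x_k}\to\infty$.
\end{proposition}

\begin{proof}
Let $b$ be a smooth even function supported in $[-\frac12,\frac12]$, nonincreasing on $\RR_+$, with norm one in $L^2(\RR)$. Set $e(s):=b(\cdot-s)\in L^2(\RR)$ and $\rho:=b*b$. Then $\innp{e^{(l)}(s),e(t)}=\rho^{(l)}(s-t)$. The function $\rho$ is smooth, even, nonincreasing on $\RR_+$, and zero outside $[-1,1]$. Moreover, $\rho(0)=1$ and $\rho''(0)=-\norm{b'}^2<0$. So we can fix $\vartheta_0\in\left]0,1\right[$ and $K\ge1$ such that
\begin{gather}
\abs{\rho'(s)}\gtrsim\abs s\ \text{ if }\abs s\le\vartheta_0,\qquad1-\rho(s)\gtrsim1\ \text{ if }\abs s\ge\vartheta_0,\label{eq:rho}\\
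\abs{c_k+d_k}\,\abs{\rho''(0)-\rho''(s)}\le K(1-\rho(s))\quad\text{for all }k\text{ and }s.\label{eq:K}
\end{gather}
Fix $\xi$ as in Lemma~\ref{lem:sep}. We shall choose, in this order, a small $\lambda\in\left]0,1\right]$, a large $L$, a small $\mu\in\left]0,1\right]$, and a large $T$. Constants never depend on $L$, $\mu$, $T$ or the indices. The symbol $o(\cdot)$ refers to $T\to\infty$ with the other choices fixed, uniformly in the indices.

\emph{Step 1: Construction.} For $\tau\ge T/2$ define $\chi(\tau):=\exp(-\lambda\inf_{k\in E}\abs{\tau-\tau_k})$ and
\[
W(\tau):=\mu^3\tau^{-1/2}\Big(\tau^{-3/4}+\int_\tau^\infty\chi(s)s^{-3/2}\,ds\Big),\qquad G(\tau):=W(\tau)+\frac{\mu^2\chi(\tau)}{\tau}.
\]
Then
\[
\mu^3\tau^{-5/4}\le W\le\frac{3\mu^3}{\tau}\qquad\text{and}\qquad\frac W{2\tau}+\frac{\mu^3\chi}{\tau^2}\le-W'\le\frac{4\mu^3}{\tau^2}.
\]
These bounds imply
\begin{equation}\label{eq:profile}
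-W'\ge\frac{G^2}{12\mu},\qquad(W^{-1/2})'=o(1),\qquad G=o(W^{1/2}),\qquad\log G\text{ is }(\lambda+o(1))\text{-Lipschitz}.
\end{equation}
Put
\[
\omega_k:=W(\tau_k)^{1/2},\qquad G_k:=G(\tau_k),\qquad\kappa_k:=K\omega_k^2+\mu^2\mathbf 1_E(k)/\tau_k .
\]
Thus $\omega_k=o(1)$ and $\omega_k^2\le\kappa_k\le KG_k=o(\omega_k)$. Starting from $R_0=1$ and $s_0=0$, define
\[
R_{k+1}:=(1-h_k\kappa_k)R_k,\qquad s_{k+1}:=s_k+h_k\omega_k,\qquad z_k:=R_ke(s_k),\qquad\zeta_k:=R_kG_k\xi_k .
\]
The orbit will be $x:=z\oplus L\zeta$.

\emph{Step 2: $R_k\to\infty$.} Let $S_N:=\sum_{k\in E,\,k<N}1/\tau_k$, which tends to infinity by \eqref{eq:tau}, and let $X:=2\tau_N$. By \eqref{eq:tau}, an interval of length one contains boundedly many $\tau_k$, counted with multiplicity, and $\tau_k\le X$ for $k<N$. Since $W$ decreases, Fubini's theorem gives
\[
\sum_{k<N}\omega_k^2\lesssim\int_{T/2}^XW(\tau)\,d\tau\lesssim\mu^3\Big(1+\int_{T/2}^X\frac{\chi(s)}s\,ds\Big).
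\]
We bound $\chi(s)$ by $\sum_{k\in E}\exp(-\lambda\abs{s-\tau_k})$. As $\tau_k/s\le1+\abs{s-\tau_k}$, the $k$th term contributes $O(1/\tau_k)$ to the last integral. The indices $k\ge N$ with $\tau_k\le2X$ contribute $O(1)$ in total, because they satisfy $\tau_k\ge X/4$. The indices with $\tau_k>2X$ contribute $O(1)$ by exponential decay. Hence $\sum_{k<N}\omega_k^2\lesssim\mu^3(1+S_N)$. Since $-h_k\gtrsim1$ on $E$ and $\sum\kappa_k^2\lesssim1$,
\[
\log R_N\ge-\sum_{k<N}h_k\kappa_k-C\ge(C^{-1}\mu^2-C\mu^3)S_N-C .
\]
For small $\mu$, this tends to infinity.

\emph{Step 3: Expansions.} In Steps 3 and 4, the symbols $v_k$, $y_k$ and $M_{ij}$ refer to the sequence $z$. Set $t_k:=s_k+c_k\omega_k$, so that $s_{k+1}=t_k-d_k\omega_k$. We have
\[
v_k=R_k\Big(\frac{e(s_k)-e(s_{k+1})}{h_k}+\kappa_ke(s_{k+1})\Big).
\]
Taylor's formula at $t_k$ gives
\begin{equation}\label{eq:taylor}
v_k=\bar v_k+w_k+O(R_k\omega_k\kappa_k),\qquad y_k=\bar y_k+O(R_k\kappa_k),
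\end{equation}
where
\[
\bar y_k=R_ke(t_k),\qquad\bar v_k=-R_k\omega_ke'(t_k),\qquad w_k=R_k\Big(\kappa_ke(t_k)+\frac{c_k+d_k}2\,\omega_k^2e''(t_k)\Big).
\]
Here $\innp{\bar v_k,\bar y_k}=0$ and $\norm{w_k}\lesssim R_k\kappa_k$. By \eqref{eq:K},
\begin{equation}\label{eq:radial}
(\forall t\in\RR)\quad\innp{w_k,e(t_k)-e(t)}\ge\tfrac12R_k\kappa_k\big(1-\rho(t_k-t)\big).
\end{equation}
Taking $t$ far from $t_k$ and using \eqref{eq:taylor}, we get, for large $T$,
\begin{equation}\label{eq:star}
M_{k*}=\innp{v_k,y_k}\ge\tfrac14R_k^2\kappa_k .
\end{equation}

\emph{Step 4: Pairs.} Let $i<j$, $n:=j-i$ and $\vartheta:=t_j-t_i$. If $\abs\vartheta\ge2$, the functions $v_i,y_i$ and the functions $v_j,y_j$ have disjoint supports. In that case
\begin{equation}\label{eq:far}
M_{ij}=M_{i*}+M_{j*}.
\end{equation}

Suppose that $\abs\vartheta<2$. By \eqref{eq:profile}, $1/\omega_{k+1}-1/\omega_k=o(1)$. Together with \eqref{eq:N}, this gives
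\[
s_{k+m}-s_k\gtrsim\omega_k\ge\frac{\omega_i}{1+(k-i)\omega_i}\qquad(k\ge i).
\]
Summing, we find $\vartheta\ge C^{-1}\log(1+n\omega_i)-o(1)$, and hence $n\omega_i\lesssim1$. It follows that $\omega_l=\omega_i+o(n\omega_i^2)=(1+o(1))\omega_i$ for $i\le l\le j$, and that
\begin{equation}\label{eq:angle}
\vartheta=\omega_i(\tau_j-\tau_i)+o(n\omega_i).
\end{equation}
Let $\hat G:=\max_{i\le l\le j}G_l$. Then $\omega_i^2\le\hat G=o(\omega_i)$, $n\hat G=o(1)$, and $R_j=R_i(1+O(n\hat G))$. Consequently,
\[
\norm{\bar y_i-\bar y_j}\lesssim R_in\omega_i\qquad\text{and}\qquad\norm{v_i-v_j}\lesssim R_in\hat G .
\]
In $M_{ij}$, first replace $y$ by $\bar y$ and then $v$ by $\bar v+w$. By \eqref{eq:taylor},
\[
M_{ij}=\innp{\bar v_i-\bar v_j,\bar y_i-\bar y_j}+\innp{w_i,\bar y_i-\bar y_j}+\innp{w_j,\bar y_j-\bar y_i}+O\big(R_i^2(\kappa_i+\kappa_j)n\hat G\big).
\]
The first term equals $R_iR_j(\omega_j-\omega_i)\rho'(\vartheta)$. In the next two, we may replace $\bar y_j$ by $R_ie(t_j)$ at the cost of another error of the same order. Then \eqref{eq:radial} yields
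\begin{equation}\label{eq:master}
M_{ij}\ge R_iR_j(\omega_j-\omega_i)\rho'(\vartheta)+R_i^2(\kappa_i+\kappa_j)\Big(\frac{1-\rho(\vartheta)}4-Cn\hat G\Big).
\end{equation}

The first term in \eqref{eq:master} vanishes for a resonant pair. For a nonresonant pair, \eqref{eq:nonres} and \eqref{eq:angle} show that $\vartheta$ has the sign of $\tau_j-\tau_i$ and that $\abs\vartheta\gtrsim n\omega_i$. Since $W$ decreases, the first term is then nonnegative. If in addition $\abs\vartheta<\vartheta_0$, then by \eqref{eq:rho} and \eqref{eq:profile} it is bounded below by a constant multiple of
\[
R_i^2\,n\,\abs{W(\tau_i)-W(\tau_j)}\ge\frac{R_i^2n}{12\mu}\int_IG^2\gtrsim\frac{R_i^2n\hat G^2}{\mu},
\]
where $I$ is the interval with endpoints $\tau_i$ and $\tau_j$. The last estimate uses three facts: $I$ has length $\gtrsim1$; by \eqref{eq:tau}, each $\tau_l$ with $i\le l\le j$ lies within bounded distance of $I$; and $\log G$ is $2$-Lipschitz.

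Recall that $\omega_k^2\le\kappa_k\le KG_k$. For small $\mu$ and large $T$, we now obtain from \eqref{eq:far} and \eqref{eq:master}
\begin{subequations}
\begin{align}
M_{ij}(z)&\ge-CR_i^2G_i^2&&\text{if the pair is resonant;}\label{eq:caseA}\\
M_{ij}(z)&\gtrsim\mu^{-1}(R_i^2G_i^2+R_j^2G_j^2)&&\text{if it is nonresonant and }\abs\vartheta<\vartheta_0;\label{eq:caseB}\\
M_{ij}(z)&\gtrsim R_i^2\omega_i^2+R_j^2\omega_j^2&&\text{if }\abs\vartheta\ge\vartheta_0.\label{eq:caseC}
\end{align}
\end{subequations}
For \eqref{eq:caseA} we used $n\le D$, which gives $\vartheta=o(1)$ and $\hat G\lesssim G_i$. For \eqref{eq:caseC} we used $n\hat G=o(1)$ when $\abs\vartheta<2$, and \eqref{eq:star} otherwise.

\emph{Step 5: Choice of the constants.} Put $\sigma_k:=R_kG_k$ and $\sigma_*:=0$. By \eqref{eq:profile}, $\sigma_{k+1}/\sigma_k=1+O(\lambda)+o(1)$, where the implied constant does not depend on $\lambda$. Since $\xi$ is bounded,
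\[
v_k(\zeta)=\sigma_k\big(v_k(\xi)+O(\lambda)+o(1)\big),\qquad y_k(\zeta)=\sigma_k\big(y_k(\xi)+O(\lambda)+o(1)\big).
\]
So $\lambda$ can be fixed, depending only on the schedule and $\xi$, such that for large $T$,
\[
M_{ij}(\zeta)\ge\tfrac12\sigma_i^2\ \text{ for resonant pairs},\qquad\abs{M_{ij}(\zeta)}\lesssim\sigma_i^2+\sigma_j^2\ \text{ for all }i,j\in\NN\cup\{*\}.
\]
Consider $M_{ij}(x)=M_{ij}(z)+L^2M_{ij}(\zeta)$. Choose $L$ so large that this is nonnegative in the case \eqref{eq:caseA}. Next choose $\mu$ so small that it is nonnegative in the case \eqref{eq:caseB} and that Step~2 applies. Finally take $T$ large. Since $G_k=o(\omega_k)$, it is then nonnegative in the cases \eqref{eq:caseC} and \eqref{eq:star} as well. By Lemma~\ref{lem:interp}, $x$ is an orbit, and $\norm{x_k}\ge R_k\to\infty$.
\end{proof}

\subsection*{Unboundedness caused by runs of long steps}

Let $\gamma>2$ and $n,\ell\ge1$. We consider the schedule of period $P=n+\ell$ given by
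\begin{equation}\label{eq:runs}
c_k\equiv1,\qquad(\gamma_0,\dots,\gamma_{P-1})=(\underbrace{1,\dots,1}_{n},\underbrace{\gamma,\dots,\gamma}_{\ell}).
\end{equation}

\begin{proposition}\label{prop:runs}
There is $\kappa>0$, depending only on $\gamma$, with the following property. If $n\le\kappa(\gamma-1)^{2\ell}$, then some $A$ with $0\in\zer A$ has an unbounded orbit for the schedule \eqref{eq:runs}.
\end{proposition}

\begin{proof}
In this proof, constants depend only on $\gamma$, and $\delta:=\gamma-1$. By Proposition~\ref{prop:linear}\ref{lin:nec}, we may assume that $n\ge\ell\gamma(\gamma-2)$. Taking $\kappa$ small then forces both $\ell$ and $n$ to exceed any prescribed constant.

Extend the schedule periodically to $\mathbb Z$. For distinct $i,j\in\mathbb Z\cup\{*\}$, let $[k]_{ij}$ equal $1$ if $k\in\{i,j\}$, and $0$ otherwise. We construct two sequences. Each violates monotonicity at a single index, and has slack at the index where the other is defective.

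\emph{Step 1: A sequence that survives the unrelaxed steps.} Let $S$ be the right shift on $\ell^2(\NN)$, let $u_0$ be the first basis vector, and set $u_{a+1}=\frac12(\Id+S)u_a$. Then $\innp{u_a,u_b}=2^{-a-b}\binom{a+b}a$. In particular, $\norm{u_{a+1}}^2=\frac{2a+1}{2a+2}\norm{u_a}^2$. Define
\[
\xi_k=0\ \ (k<0),\qquad\xi_k=u_{n+k}\ \ (0\le k\le n),\qquad\xi_k=u_{2n+1}\ \ (k>n).
\]
Write $\pi_a:=(u_{a+1},u_a-u_{a+1})$ and $g:=u_{2n}-u_{2n+1}$. The pair $(y_k(\xi),v_k(\xi))$ equals $(0,0)$ for $k<-1$, $\pi_{n+k}$ for $0\le k<n$, $(u_{2n}-g/\gamma,\,g/\gamma)$ for $k=n$, and $(u_{2n+1},0)$ for $k>n$.

Since $S$ is an isometry, $\innp{(\Id+S)w,(\Id-S)w}=0$ for all $w$. So the pairs $\pi_a$ and $(0,0)$ are monotonically related, with equality. For $b>a$,
\[
\innp{u_a-u_{a+1},u_{a+1}-u_b}=\frac{b-a-1}{2(a+1)}\innp{u_a,u_b}\ge0,
\]
so $\pi_a$ is also monotonically related to $(u_b,0)$. Hence $M_{ij}(\xi)\ge0$ when $i,j\notin\{-1,n\}$.

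Let $j=*$, or let $j<n$ with $j\ne-1$. The quadratic $t\mapsto\innp{tg-v_j(\xi),u_{2n}-tg-y_j(\xi)}$ has leading coefficient $-\norm g^2$ and is nonnegative at $0$ and $1$. Its value at $t=1/\gamma$ gives $M_{nj}(\xi)\ge\delta\gamma^{-2}\norm g^2$. For $j>n$ this bound holds with equality. Moreover,
\[
\norm g^2=\frac{\norm{u_{2n}}^2}{4n+2}\ge\frac{\norm{u_n}^2}{12n}.
\]
Finally, all $y_k(\xi)$ and $v_k(\xi)$ have norm at most $\norm{u_n}$, so $M_{ij}(\xi)\ge-4\norm{u_n}^2$ always. Divide $\xi$ by $\norm{u_n}$, keeping the notation. With $p:=\delta/(12\gamma^2)$ we obtain
\begin{equation}\label{eq:slow}
\norm{\xi_0}=1,\qquad M_{ij}(\xi)\ge\frac pn[n]_{ij}-5[-1]_{ij}.
\end{equation}

\emph{Step 2: A sequence that grows during the long steps.} Let $\varepsilon:=(\gamma-2)/(2\gamma)$, and let $\psi(t)$ be the projection of $\varepsilon t$ onto $[-1,1]$. Define real numbers by $\zeta_k=0$ for $k\le n$, $\zeta_{n+1}=1$, $\zeta_P=-\zeta_{P-1}$, and
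\[
\zeta_{k+1}=(1-\gamma_k)\zeta_k+\gamma_k\psi(\zeta_k)\qquad(k\notin\{n,P-1\}).
\]
For $k\notin\{n,P-1\}$ we have $(y_k(\zeta),v_k(\zeta))=(\psi(\zeta_k),\zeta_k-\psi(\zeta_k))$. These pairs and $(0,0)$ are monotonically related, because $\psi$ and $\Id-\psi$ are nondecreasing. The pair at the index $n$ is $(1/\gamma,-1/\gamma)$. The function $(t-\psi(t)+1/\gamma)(\psi(t)-1/\gamma)$ is continuous and positive for large $\abs t$. Hence $M_{nj}(\zeta)\ge-C_0$ for all $j\ne P-1$ and some constant $C_0>0$.

For $n<k<P-1$ we have $\abs{\zeta_{k+1}}\ge\max\{\frac\gamma2\abs{\zeta_k},\ \delta\abs{\zeta_k}-\gamma\}$. After boundedly many steps, $\abs{\zeta_k}-\gamma/(\delta-1)$ exceeds $1$, and from then on it grows at least by the factor $\delta$. Thus $X:=\abs{\zeta_{P-1}}\gtrsim\delta^{\ell}$.

The pair at the index $P-1$ is $\zeta_{P-1}\cdot(1-2/\gamma,\ 2/\gamma)$. At every other index, $\abs{y_k(\zeta)}\le1$, and the residuals are controlled as follows.
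\begin{itemize}
\item For $k<P-1$, we have $\abs{v_k(\zeta)}\le(1+2/\gamma)X/\gamma$.
\item The sign of $v_P(\zeta)$ is opposite to that of $\zeta_{P-1}$.
\item For $k>P$, we have $\abs{v_k(\zeta)}\le\abs{\zeta_k}\le\max\{1,\delta^\ell\varepsilon^{n-1}\}\le X/\gamma$. Indeed, an unrelaxed step maps into $[-1,1]$ and contracts by $\varepsilon$, a long step expands by at most $\delta$, and $n,\ell$ are large.
\end{itemize}
Therefore $M_{P-1,j}(\zeta)\ge(1-2/\gamma)\frac X\gamma\big((1-2/\gamma)X-1\big)$ for all $j\neq P-1$. For some constant $q>0$, it follows that
\begin{equation}\label{eq:fast}
M_{ij}(\zeta)\ge q\delta^{2\ell}[P-1]_{ij}-C_0[n]_{ij}.
\end{equation}

\emph{Step 3: Chaining.} For $k\in\NN$ set
\[
x_k:=\bigoplus_{l\in\NN}2^{l/2}\Big(\xi_{k-lP}\oplus\sqrt{p/(C_0n)}\;\zeta_{k-lP}\Big).
\]
Only finitely many summands are nonzero for each $k$. By \eqref{eq:slow} and \eqref{eq:fast}, for distinct $i,j\in\NN\cup\{*\}$,
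\[
M_{ij}(x)\ge\sum_{l\in\NN}2^l\Big(\frac{pq\,\delta^{2\ell}}{C_0n}[(l+1)P-1]_{ij}-5[lP-1]_{ij}\Big).
\]
Here $[-1]_{ij}=0$, so the sum is nonnegative once $\kappa\le pq/(10C_0)$. By Lemma~\ref{lem:interp}, $x$ is an orbit, and $\norm{x_{lP}}\ge2^{l/2}$.
\end{proof}

\section{Convergence of generalized proximal point algorithms}\label{sec:conv}

\subsection*{Parameters above two}

\begin{theorem}\label{thm:budget}
Suppose that $c_k$ is constant, that $\gamma_k\ge0$ for all $k$, and that $\sum_{\gamma_k\le2}\gamma_k(2-\gamma_k)=\infty$. Suppose also that, for some $\theta\in\left]0,1\right[$ and $B_0\ge1$, the budget \eqref{eq:budget} satisfies $B_k\ge1$ for all $k$. Then an orbit of $A$ is bounded if and only if $\zer A\ne\varnothing$, and in that case it converges weakly to a zero of $A$.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:budget} and Lemma~\ref{lem:regular}.
\end{proof}

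\begin{theorem}\label{thm:runs}
For each $\gamma>2$ there is $\kappa>0$ such that, for all $n,\ell\geq1$, the schedule \eqref{eq:runs} is admissible if $n\ge(\gamma-1)^{2\ell}$, and is not admissible if $n\le\kappa(\gamma-1)^{2\ell}$.
\end{theorem}

\begin{proof}
For the first assertion, apply Theorem~\ref{thm:budget} with $B_0=1$ and $\theta=((\gamma-1)^{2\ell}-1)/n$. The second follows from Proposition~\ref{prop:runs}.
\end{proof}

\subsection*{Negative parameters}

\begin{theorem}\label{thm:negative}
\begin{enumerate}
\item\label{neg:gen} Every admissible schedule satisfying \eqref{eq:N} has $\sum_{\gamma_k<0}1/(k+1)<\infty$. If \eqref{eq:N} holds and this series diverges, then some $A$ with $\zer A\neq\varnothing$ has an orbit with $\norm{x_k}\to\infty$.
\item\label{neg:exact} The schedule \eqref{eq:sparse} is admissible if and only if $\sum_{k\in E}1/k<\infty$.
\end{enumerate}
\end{theorem}

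\begin{proof}
\ref{neg:gen}: This follows from Proposition~\ref{prop:negative}, since weakly convergent sequences are bounded.

\ref{neg:exact}: The schedule satisfies \eqref{eq:N} with $m=3$, so \ref{neg:gen} gives necessity. Proposition~\ref{prop:sparse} and Lemma~\ref{lem:regular} give sufficiency.
\end{proof}

\subsection*{Periodic parameters}

\begin{theorem}\label{thm:cycles}
Every admissible reduced schedule of period $m$ satisfies \eqref{eq:criterion}. If $m\le2$, or if $c_k$ is constant and at most one $\gamma_k$ per period exceeds $2$, then \eqref{eq:criterion} is also sufficient for admissibility, and it implies that an orbit of $A$ is bounded if and only if $\zer A\ne\varnothing$.
\end{theorem}

\begin{proof}
For an admissible reduced schedule of period $m$, Proposition~\ref{prop:linear}\ref{lin:nec} gives the last two conditions in \eqref{eq:criterion}, and also \eqref{eq:N}. A negative parameter would recur along an arithmetic progression, contrary to Theorem~\ref{thm:negative}\ref{neg:gen}. So all $\gamma_k$ are positive. The remaining assertions follow from Proposition~\ref{prop:cycles} and Lemma~\ref{lem:regular}.
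\end{proof}

\begin{corollary}\label{cor:constant}
Let $c_k$ be constant and let $(\gamma_k)$ have period $m$. If some $\gamma_k$ is negative, the schedule is not admissible. If at most one $\gamma_k$ per period exceeds $2$, or if $m=2$, then the schedule is admissible if and only if
\[
\min_{k<m}\gamma_k\ge0,\qquad\sum_{k<m}(\gamma_k-1)^2\le m,\qquad(\gamma_0,\dots,\gamma_{m-1})\notin\{0,2\}^m .
\]
\end{corollary}

\begin{proof}
The case $\gamma_k\equiv0$ is trivial. Otherwise, delete the steps with $\gamma_k=0$ and apply Theorem~\ref{thm:cycles}. Note that $\gamma(2-\gamma)=1-(\gamma-1)^2$. If $\sum_{k<m}(\gamma_k-1)^2\le m$, the arithmetic-geometric mean inequality gives $\prod_{k<m}\abs{1-\gamma_k}\le1$, with equality exactly when all $\gamma_k$ lie in $\{0,2\}$.
\end{proof}

\begin{example}
Let $c_k$ be constant.
\begin{enumerate}
\item For period two, the admissible pairs $(\gamma_0,\gamma_1)$ are obtained as follows. Take the closed disc circumscribed about the classical square $[0,2]^2$, intersect it with the nonnegative quadrant, and remove the four corners of the square.
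\item Repeating $n\geq1$ unrelaxed steps followed by one step with parameter $\gamma$ is admissible if and only if $0\le\gamma\le1+\sqrt{n+1}$. For linear operators, every $\gamma$ with $\abs{\gamma-1}<\sqrt{n+1}$ works.
\item For $j=2,3,\ldots$ in turn, perform $2j^2$ unrelaxed steps and then one step with parameter $1+j$. This unbounded schedule is admissible, by Theorem~\ref{thm:budget} with $\theta=\frac12$ and $B_0=1$.
\item In \eqref{eq:sparse}, the set $E=\{1,4,9,\dots\}$ gives an admissible schedule. The set $E=\{3p:p\text{ prime}\}$ does not, however small $\eta$ is.
\end{enumerate}
\end{example}

We close by relating these results to earlier work and recording their limits.

\begin{remark}\label{rem:final}
\begin{enumerate}
\item If all $\gamma_k$ lie in $[0,2]$, the budget condition holds automatically, and Theorem~\ref{thm:budget} is the Krasnosel'ski\u{\i}--Mann theorem. Theorems~\ref{thm:budget} and~\ref{thm:cycles} show that, for the scheme \eqref{eq:scheme}, the hypothesis \eqref{eq:nonexp} of \cite{Ouyang} is necessary neither for weak convergence nor for the equivalence of boundedness and solvability.
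\item By Proposition~\ref{prop:linear}\ref{lin:suff}, linear problems are solved by every schedule \eqref{eq:sparse}, and by every schedule \eqref{eq:runs} with $n>\ell\gamma(\gamma-2)$. The thresholds in Theorems~\ref{thm:runs} and~\ref{thm:negative}\ref{neg:exact} therefore cannot be detected by rotations or by any other linear test. Theorem~\ref{thm:runs} also shows that the expectation in \cite{CM} cannot be replaced by an average over a deterministic period.
\item Nonnegative weights are known to be necessary for the one-step contractivity of irreducible Runge--Kutta methods on dissipative problems \cite{BB,HS}. Failure of contractivity does not by itself prevent convergence, as the admissible schedules with $\gamma_k>2$ or with sparse negative steps show. Theorem~\ref{thm:negative}\ref{neg:gen} establishes the stronger conclusion that one orbit of one fixed operator escapes to infinity.
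\item We have not found an exact criterion for positive periodic schedules of period at least three that contain several long steps, or long steps together with variable stepsizes. Theorem~\ref{thm:runs} shows that \eqref{eq:criterion} is not sufficient in that generality. The unbounded orbits constructed in Section~\ref{sec:gppa} use infinitely many dimensions, and the thresholds in a fixed finite dimension may be different.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530, 2023.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.
\bibitem{BL} H.~Br\'ezis and P.-L. Lions. Produits infinis de r\'esolvantes. \emph{Israel J. Math.}, 29:329--345, 1978.
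\bibitem{BB} K.~Burrage and J.~C. Butcher. Stability criteria for implicit Runge--Kutta methods. \emph{SIAM J. Numer. Anal.}, 16:46--57, 1979.
\bibitem{CM} P.~L. Combettes and J.~I. Madariaga. A geometric framework for stochastic iterations. Preprint, 2025.
\bibitem{CY} E.~Corman and X.~Yuan. A generalized proximal point algorithm and its convergence rate. \emph{SIAM J. Optim.}, 24:1614--1638, 2014.
\bibitem{EB} J.~Eckstein and D.~P. Bertsekas. On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Program.}, 55:293--318, 1992.
\bibitem{GL} A.~Genel and J.~Lindenstrauss. An example concerning fixed points. \emph{Israel J. Math.}, 22:81--86, 1975.
\bibitem{Grimmer} B.~Grimmer. Provably faster gradient descent via long steps. \emph{SIAM J. Optim.}, 34:2588--2608, 2024.
\bibitem{Groetsch} C.~W. Groetsch. A note on segmenting Mann iterates. \emph{J. Math. Anal. Appl.}, 40:369--372, 1972.
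\bibitem{Hundal} H.~S. Hundal. An alternating projection that does not converge in norm. \emph{Nonlinear Anal.}, 57:35--61, 2004.
\bibitem{HS} W.~H. Hundsdorfer and M.~N. Spijker. A note on B-stability of Runge--Kutta methods. \emph{Numer. Math.}, 36:319--331, 1981.
\bibitem{MX} G.~Marino and H.-K. Xu. Convergence of generalized proximal point algorithms. \emph{Commun. Pure Appl. Anal.}, 3:791--808, 2004.
\bibitem{Ouyang} H.~Ouyang. Weak and strong convergence of generalized proximal point algorithms with relaxed parameters. arXiv:2110.07015, version of March 2022.
\bibitem{Reich} S.~Reich. Weak convergence theorems for nonexpansive mappings in Banach spaces. \emph{J. Math. Anal. Appl.}, 67:274--276, 1979.
\bibitem{Rock} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14:877--898, 1976.
\bibitem{RTBG} E.~K. Ryu, A.~B. Taylor, C.~Bergeling, and P.~Giselsson. Operator splitting performance estimation: Tight contraction factors and optimal parameter selection. \emph{SIAM J. Optim.}, 30:2251--2271, 2020.
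\bibitem{Sant} M.~Santamaria. Sharp convergence of extended Douglas--Rachford splitting with variable relaxation. arXiv:2611.29137, 2026.
\bibitem{SA} H.~Shugart and J.~M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. Preprint, 2025.
\bibitem{WMYZ} B.~Wang, S.~Ma, J.~Yang, and D.~Zhou. Relaxed proximal point algorithm: Tight complexity bounds and acceleration without momentum. arXiv:2410.08890, 2024.
\end{thebibliography}

\end{document}
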